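# How much memory does it take to keep ambiguity alive?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can long-run ambiguity survive a little noise in the data? We study multiple prior Bayesian learning with finitely many outcomes, priors with uniformly bounded ratios, and a possibly misspecified family of models whose forecasts are uniformly bounded away from zero. Let $v_k$ be a nonincreasing bound on the effect that all but the last $k$ observations can have on each model's log forecasts. If $\liminf_n (v_0+\dots+v_{n-1})/\log n=0$, time-averaged ambiguity vanishes almost surely under a class of noisy data processes, which includes any sequence observed with small independent errors. The condition is exact. If it fails, then for every $\varepsilon>0$ there are two models obeying the bound for which ambiguity persists at a positive fraction of dates, almost surely, under every process whose one-step probabilities are at least $\varepsilon$.

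*Keywords*: Ambiguity, merging of opinions, misspecified learning, long memory.

*JEL Classification*: D81, D83, C11

## 1 Introduction

Explanations of trade, portfolio choice and speculation that rest on ambiguity (Kajii and Ui, 2006; Garlappi et al., 2007; Werner, 2019) apply to the long run only if ambiguity survives learning. The classical argument that it does not is the merging theorem of Blackwell and Dubins (1962). That argument needs the law of the data to be absolutely continuous with respect to the decision-maker's beliefs, as it is when those beliefs contain a grain of truth (Kalai and Lehrer, 1993). We ask what is left of it when all of her models are wrong.

Marinacci (2002) treats finitely many iid models, one of which is true. Marinacci and Massari (2019) allow misspecification and show that ambiguity fades away when the evidence supports models with identical predictions. Massari and Newton (2019) dispense with a true model altogether. For exponential families with smooth priors on a set with nonempty interior, they obtain fading on sequences whose maximum likelihood estimate eventually stays in that set, whether or not it converges. For more general supports, the literature places the posterior near the set of best-fitting models (Berk, 1966; Kleijn and van der Vaart, 2006; Shalizi, 2009; Fudenberg et al., 2023; Mildner, 2026). This settles our question when those models forecast alike. It leaves it open when models with different forecasts fit about equally well, which can happen again and again if the support is not convex and the data are not stationary.

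We show that, with noisy data, the answer is governed by the memory of the models. Suppose that there are finitely many outcomes, that forecasts are bounded away from zero, and that the priors have bounded ratios. Let $v_k$ bound the effect on log forecasts of everything that precedes the last $k$ observations, and let $V_n=v_0+\dots+v_{n-1}$. Then ambiguity fades away on average, for every family of models that obeys this bound, if and only if

$$\liminf_{n\to\infty}\frac{V_n}{\log n}=0 .$$

When the condition holds, the support may be infinite dimensional and of any shape. The data may be any sequence at all, provided that each observation is independently corrupted with a small fixed probability. A grain of noise thus does the work of a grain of truth. When the condition fails, a single pair of models keeps ambiguity alive under every data process with a given minimal amount of randomness.

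The intuition for the logarithm is as follows. Within $n$ periods, noise produces runs of about $\log n$ observations that all favor one model over another. Such a run moves the log posterior odds by an amount of order $\log n$. If the odds are to keep returning to a bounded range, the models must take this evidence back. What they can take back in $n$ periods, on account of the run, is of order $V_n$.

The result has three implications for applications that satisfy our assumptions. **(I)** Finite-order Markov models and hidden Markov models lie below the threshold. However misspecified they are, the gap between the most optimistic and most pessimistic evaluations of an act vanishes on average. **(II)** Bayesians who hold different priors on such a family agree at almost all dates, although their common forecast may be wrong and may never settle. **(III)** A theory of permanent ambiguity within this framework needs either models with long memory or data that fail our noise condition, for instance because past deviations are systematically corrected.

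The result also has limits. It concerns time averages and holds almost surely, and Section 4 shows that neither qualification can be removed at this level of generality. It therefore does not contain the theorem of Massari and Newton (2019), which concerns all large dates and allows infinitely many outcomes. Above the threshold, we show that some families sustain ambiguity, not that all do.

## 2 Probabilities

Let $X$ be a finite set of at least two outcomes. A path is $x^\infty=(x_1,x_2,\dots)\in X^\infty$, and $x^t$ denotes its first $t$ observations. Finite sequences of outcomes, including the empty one, are called words or histories. We write $|h|$ for the length of $h$ and $hw$ for concatenation. For a probability $P$ on $X^\infty$, $P(h)$ is the probability of the cylinder with base $h$, and $P(w|h):=P(hw)/P(h)$. The one-step forecast after $h$ is $P(\cdot|h)\in\Delta X$, and $\|\cdot\|$ is the $\ell^1$ norm.

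The decision-maker considers a family $\mathcal M=\{P_\theta:\theta\in\Theta\}$ of probabilities on $X^\infty$. Here $\Theta$ is any measurable space on which the maps $\theta\mapsto P_\theta(h)$ are measurable. Her set of priors is $\mathcal C\subseteq\Delta\Theta$. A prior $\mu$ gives the predictive law and the posterior

$$P_\mu(h):=\int_\Theta P_\theta(h)\,d\mu,\qquad \mu(U|h):=\frac{\int_U P_\theta(h)\,d\mu}{P_\mu(h)} .$$

We abbreviate $\mu(\cdot|x^t)$ to $\mu_t$. The data are drawn from a probability $P$, the *truth*, which need not belong to $\mathcal M$. Expectations are taken under $P$ unless stated otherwise.

A *memory profile* is a nonincreasing sequence $v=(v_k)_{k\ge0}$ of nonnegative numbers. We put

$$V_n:=\sum_{k=0}^{n-1}v_k,\qquad \lambda(v):=\liminf_{n\to\infty}\frac{V_n}{\log n}\in[0,\infty].$$

A model with positive forecasts *has memory $v$* if, for all $k\ge 0$ and $x\in X$,

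$$|\log P_\theta(x|h)-\log P_\theta(x|h')|\le v_k$$

whenever $h$ and $h'$ end with the same $k$ observations. The two histories may have different lengths.

## 3 Decisions

At each date the decision-maker evaluates acts $f$ that map the next outcome to a consequence, using a bounded utility $u$. After history $x^t$, her evaluations of $f$ form the set

$$\Big\{\sum_{x\in X}u(f(x))\,P_\mu(x|x^t):\mu\in\mathcal C\Big\}.$$

The distance between its supremum and its infimum is at most $A_t\sup|u|$, where

$$A_t:=\sup_{\mu,\nu\in\mathcal C}\|P_\mu(\cdot|x^t)-P_\nu(\cdot|x^t)\| .$$

Among bets that pay one util or nothing, the largest such distance is exactly $A_t/2$.

## 4 Long-run ambiguity

We measure ambiguity by $A_t$, as do Massari and Newton (2019). They require $A_t\to0$. We use time averages, which are what matter to a decision-maker who faces many decisions.

**Definition 1.** *Ambiguity fades away on average at path $x^\infty$ if*

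$$\lim_{T\to\infty}\frac1T\sum_{t=1}^TA_t=0 .$$

Equivalently, $A_t\to0$ outside a set of dates of density zero. This is the form of convergence used in the almost weak merging of Lehrer and Smorodinsky (1996).

A coin example in the spirit of Berk (1966) shows why the definition is needed. Let there be two iid models, with probabilities of heads $1/3$ and $2/3$, and two distinct priors that give positive weight to both. Whenever heads and tails have appeared equally often, each posterior equals its prior. Under a fair coin this happens infinitely often, so $A_t$ does not converge to zero.

The same example shows that some assumption on the data is needed. On the alternating sequence, the posteriors return to the priors at every second date. Nor is it enough that each observation be random given the past. Let the side that has appeared less often come up with probability $2/3$, with a fair toss at ties. The difference between the counts is then a positive recurrent Markov chain, and the posteriors again equal the priors at a positive fraction of dates.

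## 5 Main result

Fix a memory profile $v$. We state the assumptions on the decision-maker and on the data separately.

**Definition 2.** *The learning problem is **regular with memory $v$** if*

***A1:*** *there is $\Gamma<\infty$ such that $\nu\le\Gamma\mu$ for all $\mu,\nu\in\mathcal C$;*

***A2:*** *there is $c>0$ such that $P_\theta(x|h)\ge c$ for all $\theta$, $x$ and $h$;*

***A3:*** *every model in $\mathcal M$ has memory $v$.*

**Definition 3.** *The truth is **noisy** (for the profile $v$) if there is $K<\infty$ such that*

$$P(hwz)\le e^{K(|w|+V_{|z|})}\,P(hw'z)\tag{1}$$

*for all words $h,w,w',z$ with $|w|=|w'|\ge1$.*

Condition (1) says that a block of observations could have been different, even given what came before and after it. It relaxes the uniform finite energy condition of percolation theory (cf. Newman and Schulman, 1981). Writing out the probabilities as products, or mixtures of products, shows that it holds for each of the following truths.

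- Any sequence, deterministic or random, in which each term is independently replaced with probability $\varepsilon>0$ by a uniformly drawn outcome. Here $K=\log(|X|/\varepsilon)$.
- Any finite-order Markov chain, with or without time-varying transitions, whose transition probabilities are bounded away from zero.
- Any process with memory $v$ whose forecasts are bounded away from zero.

Taking $z$ empty in (1) shows that a noisy truth has $P(x|h)\ge e^{-K}/|X|$.

**Theorem 1.**

***(i)*** *If $\lambda(v)=0$, then in every regular problem with memory $v$, and under every noisy truth, ambiguity fades away on average almost surely.*

***(ii)*** *If $\lambda(v)>0$, then for every $\varepsilon>0$ there are two models satisfying **A2** and **A3**, one of them iid, with the following property. Let $\mathcal C$ consist of two distinct priors that give positive weight to both models. Then there is $\kappa>0$ such that, under every truth with $P(x|h)\ge\varepsilon$ for all $x$ and $h$,*

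$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TA_t\ge\kappa\qquad\text{almost surely.}$$

*Proof.* See Appendix. □

Thus, for any given noisy truth, ambiguity fades away on average in all regular problems with memory $v$ if and only if $\lambda(v)=0$. Part (i) covers every profile with $v_k=o(1/k)$, including nonsummable ones of order $1/(k\log k)$. Part (ii) covers $v_k=\alpha/(k+1)$ for every $\alpha>0$, however small. In the construction for part (ii), each posterior is exactly equal to its prior at a positive fraction of dates.

For example, hidden Markov models whose transition and emission probabilities have a common positive lower bound share an exponentially decreasing profile (Cappé et al., 2005, Chapter 4). Part (i) applies to any family of them. It also applies to any family of infinite-order logistic autoregressions on $X=\{0,1\}$,

$$\log\frac{P_\theta(1|x^t)}{P_\theta(0|x^t)}=\theta_0+\sum_{j=1}^t\theta_jx_{t+1-j},$$

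with $|\theta_j|\le\alpha_j$ for all $j\geq 0$ and $\alpha_j=o(j^{-2})$. Here one can take $v_k=\sum_{j>k}\alpha_j$.

Part (i) follows from a finite-sample bound on the posterior itself. Let

$$d_t(\theta,\theta'):=\sup_{|h|\ge t}\|P_\theta(\cdot|h)-P_{\theta'}(\cdot|h)\|,\qquad S_t:=\iint d_t(\theta,\theta')\,d\mu_t(\theta)\,d\mu_t(\theta').$$

If $S_t$ is small, most of the posterior lies on models that nearly agree after every history of length at least $t$.

**Theorem 2.** *Assume **A2**, **A3**, $v_k\to0$, and a noisy truth. For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta,|X|,c,v$ and $K$, such that for every prior $\mu$, every history $h_0$ and every $N\ge2$,*

$$E\Big[\frac1N\sum_{t=|h_0|+1}^{|h_0|+N}S_t\ \Big|\ h_0\Big]\le\delta+C\,\frac{1+V_N}{\log N}.$$

*Proof.* See Appendix. □

The bound requires no prior mass near any particular model. We make no claim that its rate or its constant is optimal.

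For iid data and finitely many tied models, it is known that the posterior tends to favor one model at a time, because the log odds behave like a random walk (Berk, 1966; Yang and Zhu, 2018). Our data need obey neither a law of large numbers nor a central limit theorem. We instead modify the path locally, in the spirit of Burton and Keane (1989), and detect the modification with the discrete Hilbert transform.

For two models and stationary data, the question is related to whether the one-step log-likelihood ratio is a coboundary (Livšic, 1972; Quas, 1997). In the continuous version of that problem, the dividing line is the Dini condition, which corresponds to summability of $v$ (Jenkinson and Zhao, 2026). Theorem 1 shows that the line for learning lies elsewhere. Logarithmic growth of $V_n$ also appears in Berbee's (1987) uniqueness criterion for chains of infinite order, where the constant in front of the logarithm matters.

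For Markov models, **A2** can be relaxed. This gives a counterpart, for arbitrary supports, of the corollary that Massari and Newton (2019) state for the full simplex.

**Corollary 1.** *Let $\mathcal M$ be any family of Markov chains of order $j$ with a common initial condition. Let $\mathcal C$ satisfy **A1** and give positive mass to the chains whose transition probabilities are all positive. Take any sequence, and independently replace each term with probability $\varepsilon>0$ by a uniformly drawn outcome. Almost surely, ambiguity fades away on average on the resulting path.*

*Proof.* Fix $\mu\in\mathcal C$. Let $\Theta_c$ be the set of chains whose transition probabilities are all at least $c$, and choose $c_0>0$ with $\mu(\Theta_{c_0})>0$. By the law of large numbers for the noise, there is $\rho>0$ such that almost surely, for large $t$, every word of length $j+1$ occurs at least $\rho t$ times in $x^t$.

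Choose $c\in(0,c_0)$ with $c^\rho<c_0$. For large $t$, every chain outside $\Theta_c$ has likelihood at most $c^{\rho t}$, whereas $P_\mu(x^t)\ge\mu(\Theta_{c_0})c_0^t$. So the posterior mass of $\Theta_c$ tends to one, uniformly over $\mathcal C$ by **A1**. The priors conditioned on $\Theta_c$ form a regular problem with $v_k=\log(1/c)$ for $k<j$ and $v_k=0$ otherwise. Apply Theorem 1(i). □

If the priors are also continuous relative to each other, agreement extends to the entire future, as in Blackwell and Dubins (1962). Write $d_\infty:=\lim_td_t$.

**Corollary 2.** *In the setting of Theorem 1(i), fix $\mu\in\mathcal C$. Suppose that the densities $d\nu/d\mu$, $\nu\in\mathcal C$, have a common modulus of continuity $\omega$ with respect to $d_\infty$. Then, almost surely,*

$$\frac1T\sum_{t=1}^T\ \sup_{\nu\in\mathcal C}\ \sup_{F}\,|P_\nu(F|x^t)-P_\mu(F|x^t)|\to0,$$

*where $F$ ranges over all measurable subsets of $X^\infty$.*

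*Proof.* Let $\phi=d\nu/d\mu$, so that $1/\Gamma\le\phi\le\Gamma$ almost everywhere and $d\nu_t/d\mu_t=\phi/\int\phi\,d\mu_t$. For any $\delta>0$, the inner supremum is at most

$$\Gamma\iint|\phi(\theta)-\phi(\theta')|\,d\mu_t\,d\mu_t\le\Gamma\omega(\delta)+\Gamma^2S_t/\delta .$$

The proof of Theorem 1(i) shows that the averages of $S_t$ tend to zero almost surely. Let $\delta\to0$. □

## 6 Appendix

We use two standard results. The first is the martingale law of large numbers: if $(Y_i)$ is adapted to $(\mathcal F_i)$ and $\sup_iEY_i^2<\infty$, then $n^{-1}\sum_{i\le n}(Y_i-E[Y_i|\mathcal F_{i-1}])\to0$ almost surely.

The second is the inequality of Riesz (1928) for the discrete Hilbert transform. For $r\ge2$ and finitely supported $f:\mathbb Z\to\mathbb R$,

$$\sum_{s\in\mathbb Z}\Big|\sum_{t\ne s}\frac{f(t)}{t-s}\Big|^r\le(2r)^r\sum_{t\in\mathbb Z}|f(t)|^r. \tag{2}$$

The constant follows from the exact operator norm $\pi\cot(\pi/(2r))\le2r$ (Bañuelos and Kwaśnicki, 2019).

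We also record that summing the memory bound along a word $z$ gives, for all histories $h,h'$,

$$|\log P_\theta(z|h)-\log P_\theta(z|h')|\le V_{|z|}. \tag{3}$$

We write $\Lambda_{\theta\theta'}(h):=\log\big(P_\theta(h)/P_{\theta'}(h)\big)$. Lemmas 1–3 are stated and proved after the proofs of the theorems.

**Proof of Theorem 2**

*Proof.* Apply Lemma 1 with $\delta/2$ in place of $\delta$. This gives integers $k,\ell,J$ and a partition of $\Theta$ into at most $J$ cells. Set

$$R:=\log(4J^2/\delta),\qquad n:=\lceil2R+2V_N\rceil,\qquad L:=n\ell .$$

Let $(U,U')$ be a separated pair of cells, both of positive prior mass, and define

$$D(h):=\log\frac{\mu(U|h_0h)}{\mu(U'|h_0h)} .$$

Let $w^\pm$ be the words of length $L$ provided by Lemma 1. Take a word $w$ of length $L$ whose sign in that lemma is $+$, and words $h,z$ with $|hwz|\le N$. Put $h_1=h_0hwz$ and $h_2=h_0hw^+z$. Since $n-2V_{|z|}\ge2R$,

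$$P_\theta(h_2)P_{\theta'}(h_1)\ge e^{2R}P_\theta(h_1)P_{\theta'}(h_2)\qquad\text{for all }\theta\in U,\ \theta'\in U'.$$

Integrating over $U\times U'$ gives $D(hw^+z)-D(hwz)\ge2R$. If the sign is $-$, the same argument gives $D(hw^-z)-D(hwz)\le-2R$.

The conditional law of the observations that follow $h_0$ satisfies (1) with the same $K$. By Lemma 2, the expected fraction of the next $N$ dates at which $|D|\le R$ is at most $C_0(L+V_N)/\log N$.

Now consider a date $t\ge k$ at which $|D|>R$ for every such pair. Each separated pair then has $\mu_t(U)\mu_t(U')\le e^{-R}$. On every other pair of cells, $d_t\le d_k\le\delta/2$. Hence $S_t\le\delta/2+2J^2e^{-R}=\delta$. At all remaining dates $S_t\le2$. The expectation in the theorem is therefore at most

$$\delta+\frac{2k}N+2J^2C_0\,\frac{L+V_N}{\log N}.$$

Since $L\le\ell(2R+1+2V_N)$, this has the required form. □

**Proof of Theorem 1**

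*Proof of (i).* If $\lambda(v)=0$ then $v_k\to0$, since otherwise $V_n$ would grow linearly. Fix $\mu\in\mathcal C$ and $\delta\in(0,1)$. Choose $N$ for which the bound in Theorem 2 is at most $2\delta$. The average of $S_t$ over each successive block of $N$ dates lies in $[0,2]$ and has conditional expectation at most $2\delta$. By the martingale law of large numbers, $\limsup_TT^{-1}\sum_{t\le T}S_t\le2\delta$ almost surely. As $\delta$ is arbitrary, these averages tend to zero almost surely.

By **A1** and Bayes' rule, $\nu_t\le\Gamma^2\mu_t$ for all $\nu\in\mathcal C$. Thus

$$\|P_\nu(\cdot|x^t)-P_\mu(\cdot|x^t)\|\le\iint d_t\,d\nu_t\,d\mu_t\le\Gamma^2S_t,$$

and so $A_t\le2\Gamma^2S_t$. □

*Proof of (ii).* We may assume $\varepsilon\le1/|X|$, since otherwise no truth qualifies. Model 1 will place bets against model 0 and then undo its own gains and losses, the most recent first, as in a last-come-first-served queue.

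**Step 1: constants.** Let $\tau^*$ be geometric on $\{1,2,\dots\}$ with success probability $\varepsilon$. For parameters $\gamma,\beta>0$, put

$$\xi(\tau):=4\gamma+\beta\tau-\mathbf 1\{\tau=1\}.$$

As $\gamma,\beta\to0$, $Ee^{\xi(\tau^*)}$ tends to $1-\varepsilon(1-1/e)<1-\varepsilon/2$. We can therefore fix $\gamma\le1/10$ and $\beta\le1/2$, and then an integer $m\ge1$, such that

$$Ee^{\xi(\tau^*)}+e^5\,E\big[e^{\xi(\tau^*)}\mathbf 1\{\tau^*>m\}\big]\le1. \tag{4}$$

For $M\ge1$ and integers $a\geq 0$, define

$$g_a:=\min\{1,Mv_{a+m}\},\qquad G_n:=\sum_{a=0}^{n-1}g_a .$$

Since $\lambda(v)>0$, every $v_k$ is positive. We claim that, for large $M$, we have $g_0=1$ and

$$e^{\beta G_n}\ge\beta n+(\beta n)^2/2\qquad\text{for all }n\ge0. \tag{5}$$

Inequality (5) holds whenever $G_n=n$. If $v_k\not\to0$, choose $M$ so that $g\equiv1$. Otherwise $G_n=MV_n+O(1)$ for fixed $M$. Choose $M$ with $\beta M\lambda(v)>2$. Then $e^{\beta G_n}\ge n^2$ for all $n$ beyond some $n_1$, which gives (5) for those $n$. Increase $M$ until $g_a=1$ for all $a\le n_1$. This can only increase $G_n$, and the claim follows. Fix such an $M$ and set $\sigma:=1/(2M)$.

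**Step 2: the models.** Fix an outcome $\star\in X$. Let

$$P_0(\star|h):=\gamma,\qquad P_1(\star|h):=\gamma e^{\sigma\eta(h)},$$

and let each model divide the remaining probability equally among the other outcomes. The *stake* $\eta(h)\in[-1,1]$ is defined below. Both models satisfy **A2**, and model 0 is iid.

Call the one-period change in $\Lambda_{10}/\sigma$ the *gain*. If $\star$ occurs, the gain is $\eta$. Otherwise it is

$$\frac1\sigma\log\frac{1-\gamma e^{\sigma\eta}}{1-\gamma}.$$

This has the sign opposite to that of $\eta$. Its absolute value is at most $4\gamma|\eta|$, because $\gamma e/(1-\gamma e)\le4\gamma$. The same derivative bound shows that $\log P_1(x|h)$ is a $\sigma$-Lipschitz function of the stake for every $x$.

Cut the path after each $\star$, and call the pieces *rounds*. A round is *long* if its length exceeds $m$. At the end of each long round an *account* is opened, with balance zero. Its *age* is the number of observations since it was opened.

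The stake is zero except at the start of a round at which some account is open. In that case the youngest open account bets on the first observation of the round. If its age is $a$ and its balance is $b$, the stake is

$$\eta=\begin{cases}1&\text{if }a=0,\\ -\operatorname{sign}(b)\min\{|b|,g_a\}&\text{if }a>0.\end{cases}$$

The gain is added to the balance of that account. The account is *closed* when a bet brings its balance to zero.

The first bet of an account leaves $0<|b|\le1$. A later bet reduces $|b|$ by $\min\{|b|,g_a\}$ if $\star$ occurs, and otherwise increases $|b|$ by at most $4\gamma g_a$. An account can therefore close only in a round of length one, and only when every younger account has closed. At every date,

$$\Lambda_{10}(x^t)=\sigma\times(\text{sum of the balances of the open accounts}). \tag{6}$$

**Step 3: model 1 has memory $v$.** An account opens at date $s$ exactly when $x_{s-m},\dots,x_s$ consists of $m$ outcomes other than $\star$ followed by $\star$. Its later balance and status depend only on the observations after $s$. Indeed, these observations determine all later rounds and all younger accounts, and older accounts have no effect on it.

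Let $h$ and $h'$ end with the same $k$ observations. If $k>m$, they have the same open accounts of age less than $k-m$, with the same balances. So either $\eta(h)=\eta(h')$, or both stakes are at most $g_{k-m}\le Mv_k$ in absolute value. If $k\le m$, both are at most $1=g_0\le Mv_m\le Mv_k$ in absolute value. In all cases $\sigma|\eta(h)-\eta(h')|\le v_k$, which proves **A3**.

**Step 4: the posteriors keep returning to the priors.** Let $s_1<s_2<\cdots$ be the dates at which an account opens while no other is open. By (6), the likelihood ratio is one at these dates, so each posterior equals its prior. The stake is $1$. With $\mathcal C=\{\mu,\nu\}$ we obtain

$$A_{s_i}=2\gamma(e^\sigma-1)\,|\mu(\{1\})-\nu(\{1\})|=:\kappa_0>0 .$$

The gap $s_{i+1}-s_i$ is the lifetime of the account opened at $s_i$, plus the subsequent wait for the end of a long round. By Lemma 3 and (5), the lifetime has conditional second moment at most $2e^3/\beta^2$. Each successive block of $m+1$ observations ends a long round with conditional probability at least $\varepsilon^{m+1}$, so the wait has a geometric tail.

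Hence all the $s_i$ are almost surely finite, and $E[(s_{i+1}-s_i)^2\,|\,x^{s_i}]\le C_1^2$ for a constant $C_1$ that does not depend on $i$ or on the truth. The martingale law of large numbers gives $\limsup_is_i/i\le C_1$ almost surely. The dates $s_i$ thus have lower density at least $1/C_1$, and we may take $\kappa=\kappa_0/C_1$. □

**Lemma 1.** *Assume **A2**, **A3** and $v_k\to0$, and let $\delta\in(0,1)$. There are integers $k,\ell,J$, depending only on $\delta,|X|,c$ and $v$, and a measurable partition of $\Theta$ into at most $J$ cells, with the following property.*

*Call a pair of cells $(U,U')$ **separated** if $d_k(\theta,\theta')>\delta$ for some $\theta\in U$ and $\theta'\in U'$. For each separated pair and each $n\ge1$ there are words $w^+,w^-$ of length $n\ell$ such that every word $w$ of length $n\ell$ has a sign $\pm$ for which*

$$\pm\big[\Lambda_{\theta\theta'}(hw^\pm z)-\Lambda_{\theta\theta'}(hwz)\big]\ge n-2V_{|z|}$$

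*for all $\theta\in U$, $\theta'\in U'$ and all words $h,z$.*

*Proof.* Choose $k$ with $v_k\le\delta/8$. We have $|p-q|\le(p+q)|\log p-\log q|$ for $p,q>0$. So the forecasts of a model after two histories with the same last $k$ observations differ by at most $2v_k\le\delta/4$ in norm.

Since $V_\ell/\ell\to0$, we can choose $\ell>k$ such that

$$(\ell-k)c^k\delta^2/8\ge2\rho+1,\qquad\text{where }\rho:=2+2V_\ell .$$

Partition $\Theta$ according to the vector $(\lfloor\log P_\theta(y)\rfloor)_{y\in X^\ell}$. By **A2**, the number of cells is bounded by an integer $J$ that depends only on $\ell$, $c$ and $|X|$.

Let $(U,U')$ be separated. There are $\theta_0\in U$, $\theta_0'\in U'$ and a history of length at least $k$ after which their forecasts differ by more than $\delta$. Their forecasts then differ by more than $\delta/2$ after every history with the same last $k$ observations. Under either model, $x^t$ is such a history with probability at least $c^k$, for every $t\ge k$.

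Write $\Lambda^0:=\Lambda_{\theta_0\theta_0'}$. The chain rule for relative entropy and Pinsker's inequality give

$$\sum_{y\in X^\ell}P_{\theta_0}(y)\Lambda^0(y)\ge(\ell-k)\,c^k\,\tfrac12(\delta/2)^2\ge2\rho+1 .$$

So some $y^+\in X^\ell$ has $\Lambda^0(y^+)\ge2\rho+1$. Exchanging the two models gives $y^-\in X^\ell$ with $\Lambda^0(y^-)\le-2\rho-1$. Let $w^\pm$ consist of $n$ copies of $y^\pm$.

By (3) and the definition of the cells, for all $\theta\in U$, $\theta'\in U'$, all $h$ and all $y\in X^\ell$,

$$|\Lambda_{\theta\theta'}(hy)-\Lambda_{\theta\theta'}(h)-\Lambda^0(y)|\le\rho .$$

Write $w=y_1\cdots y_n$ with each $y_i\in X^\ell$. If $\sum_i\Lambda^0(y_i)\le0$, then

$$\Lambda_{\theta\theta'}(hw^+)-\Lambda_{\theta\theta'}(hw)\ge n(2\rho+1)-2n\rho=n .$$

Otherwise, in the same way, $\Lambda_{\theta\theta'}(hw^-)-\Lambda_{\theta\theta'}(hw)\le-n$. By (3), appending $z$ to both histories changes these differences by at most $2V_{|z|}$. □

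**Lemma 2.** *Let $P$ satisfy (1), let $N\ge2$, $L\ge1$ and $R>0$, and let $D$ be a real function on words. Suppose there are words $w^+,w^-$ of length $L$ such that every word $w$ of length $L$ has a sign $\pm$ for which*

$$\pm[D(hw^\pm z)-D(hwz)]\ge2R\qquad\text{whenever }|hwz|\le N .$$

*Let $B:=\{1\le t\le N:|D(x^t)|\le R\}$. Then, for a constant $C_0$ depending only on $K$ and $|X|$,*

$$\frac{E|B|}N\le C_0\,\frac{L+V_N}{\log N}.$$

*Proof.* We take $C_0\ge1$, so the claim is trivial if $L\ge N$. Assume $L<N$. Let $\varphi(y):=\max\{-1,\min\{1,y/(2R)\}\}$. For $\mathbf x=x^N\in X^N$ and $1\le s\le N$, define

$$H_s(\mathbf x):=\sum_{1\le t\le N,\ t\ne s}\frac{\varphi(D(x^t))}{t-s}.$$

For $s\le N-L$, let $\mathbf x_s^\pm$ be the word obtained from $\mathbf x$ by overwriting observations $s+1,\dots,s+L$ with $w^\pm$.

*A modification changes $H_s$.* Use the sign attached to the block that is overwritten. The terms of $H_s$ with $t<s$ do not change. Each of the $L-1$ terms with $s<t<s+L$ changes by at most $2$. For $t\ge s+L$, all the numerators move weakly in the same direction, and they move by at least $1/2$ when $t\in B$. Therefore

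$$\frac12\sum_{t\in B,\ t\ge s+L}\frac1{t-s}\le|H_s(\mathbf x)|+|H_s(\mathbf x_s^+)|+|H_s(\mathbf x_s^-)|+2L. \tag{7}$$

*The right side is small on average.* Put $r:=2+L\log|X|+K(L+V_N)$. By (2), for every $\mathbf x$,

$$\frac1N\sum_{s=1}^N|H_s(\mathbf x)|^r\le(2r)^r .$$

Under the map $\mathbf x\mapsto\mathbf x_s^\pm$, each image has $|X|^L$ preimages. By (1), each preimage is at most $e^{K(L+V_N)}$ times as likely as the image. Thus $E|H_s(\mathbf x_s^\pm)|^r\le e^rE|H_s(\mathbf x)|^r$. Hölder's inequality now gives

$$\frac1N\sum_{s\le N-L}E|H_s(\mathbf x)|\le2r,\qquad\frac1N\sum_{s\le N-L}E|H_s(\mathbf x_s^\pm)|\le2er .$$

Since $4+8e<26$, summing (7) over $s$ yields

$$E\sum_{s=1}^{N-L}\ \sum_{t\in B,\ t\ge s+L}\frac1{t-s}\le N(26r+4L). \tag{8}$$

*Each date in $B$ contributes a logarithm.* The double sum in (8) equals $\sum_{t\in B}\sum_{j=L}^{t-1}1/j$. The inner sum is at least $\log(t/L)$, also when it is empty. Using $\sum_{t\le N}\log(N/t)\le N$ and $1+\log L\le L$, the double sum is at least

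$$|B|\log N-N-N\log L\ \ge\ |B|\log N-NL .$$

Hence $E|B|/N\le(26r+5L)/\log N$. □

**Lemma 3.** *In the construction for Theorem 1(ii), suppose that $P(\star|h)\ge\varepsilon$ for all $h$. Let an account open at history $h$, and let $\zeta\le\infty$ be its age when it closes. Then $E[e^{\beta G_\zeta}\,|\,h]\le e^3$.*

*Proof.* We first show that, for all integers $a,n\ge0$,

$$e^{\beta(G_{a+n}-G_a)}\le1+e^2g_a\,e^{\beta G_n}. \tag{9}$$

Let $j:=\lceil1/(\beta g_a)\rceil$. If $n<j$, then $\beta g_an\le1$. The left side of (9) is then at most $1+2\beta g_an$, and $\beta n\le e^{\beta G_n}$ by (5). If $n\ge j$, the monotonicity of $g$ gives

$$G_{a+n}-G_a\le jg_a+G_n-G_j .$$

Here $\beta jg_a\le2$, and $e^{\beta G_j}\ge\beta j\ge1/g_a$ by (5). This proves (9).

We now show by induction on $n$ that

$$E[e^{\beta G_{\zeta\wedge n}}\,|\,h]\le e^3\quad\text{for every history }h\text{ at which an account opens.} \tag{10}$$

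The lemma then follows by monotone convergence. The case $n=0$ is trivial, so let $n\ge1$ and assume (10) for $n-1$.

Observe the account at the successive ages $0=a_0<a_1<\cdots$ at which it is about to bet or has just closed. We set the next age to $\infty$ if a younger account never closes. Stop as soon as the account has closed or $a_i\ge n$. This takes at most $n$ steps.

Let $\psi_0:=2$. For $i\ge1$, let $\psi_i:=-1$ if the $i$th bet closed the account, and otherwise let $\psi_i$ be the absolute value of the balance after that bet. Define

$$\Phi_i:=\exp(\beta G_{a_i\wedge n}+\psi_i).$$

Consider a step that starts with the account open at age $a=a_i<n$, and let $\tau$ be the length of the round that begins there. We have

$$\psi_{i+1}-\psi_i\le g_a\,(4\gamma-\mathbf 1\{\tau=1\}).$$

Indeed, the first bet and a closing bet each lower $\psi$ by at least $1\ge g_a$. Any other bet lowers it by $g_a$ if $\tau=1$, and raises it by at most $4\gamma g_a$ if $\tau>1$.

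If $\tau\le m$, then $a_{i+1}=a+\tau$, and we put $\zeta':=0$. If $\tau>m$, a new account opens at the end of the round, and $a_{i+1}=a+\tau+\zeta'$, where $\zeta'$ is the lifetime of the new account. Write $\zeta'':=\zeta'\wedge(n-1)$. Since $\tau\ge1$ and $g$ is nonincreasing,

$$G_{a_{i+1}\wedge n}-G_a\le G_{a+\tau+\zeta''}-G_a\le\tau g_a+G_{a+\zeta''}-G_a .$$

Combining the last two displays with (9), we get

$$\frac{\Phi_{i+1}}{\Phi_i}\le e^{g_a\xi(\tau)}\Big(1+e^2g_a\,\mathbf 1\{\tau>m\}\,e^{\beta G_{\zeta''}}\Big).$$

By convexity, $e^{g_a\xi}\le1-g_a+g_ae^\xi$. When $\tau>m$ we have $\xi(\tau)>0$, so $e^{g_a\xi(\tau)}\le e^{\xi(\tau)}$. The induction hypothesis applies to the new account, conditionally on the history at the end of the round. Writing $E_i$ for expectation given the history at the start of the step, we obtain

$$E_i\,\frac{\Phi_{i+1}}{\Phi_i}\le1-g_a+g_a\Big(E_i\,e^{\xi(\tau)}+e^5E_i\big[e^{\xi(\tau)}\mathbf 1\{\tau>m\}\big]\Big).$$

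Given that history, $\tau$ is stochastically dominated by $\tau^*$, and both integrands are nondecreasing in $\tau$. By (4), the right side is at most one.

The stopped process $\Phi$ is therefore a supermartingale. It starts at $e^2$, and its final value is at least $\exp(\beta G_{\zeta\wedge n}-1)$. This proves (10). □
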